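\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\Ex}{\overline{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\allowdisplaybreaks

\title[Exact Global Convergence of Projected GD for PINNs]{Exact Global Convergence of Projected Gradient Descent for Physics-Informed Neural Networks with a Binding Projection}
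\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study neuron-wise projected gradient descent for shallow physics-informed neural networks when the projection radius is too small to represent the solution of the Poisson equation. For an open and dense set of data in dimension $d\ge3$, we show that the non-convex training problem of width $m$ has exactly one stationary point with probability $1-\mathcal O(m^{1-d/2})$. After $T$ steps, the distance of the loss from its exact minimum is $\mathcal O(T^{-(d+1)})$, uniformly in $m$ and without any remainder in the width. Both exponents are optimal, and for $d=2$ spurious local minima can occur with probability bounded away from zero. With single-sample stochastic gradients we obtain the rate $T^{-(d+1)/(d+2)}$. The proofs show that the curvature of the projection balls outweighs the nonlinearity of the network, except for neurons initialized close to a critical point of a dual potential.
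\end{abstract}
\maketitle

\section{Introduction}

Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation by minimizing its squared residual \cite{RPK}. New integration points are usually drawn throughout training, so a network of fixed width cannot be expected to reach zero loss. One therefore faces a non-convex problem with a positive optimal value.

Nie{\ss}en and M\"uller \cite{NM} analyzed this situation for the Poisson equation. They confine each of the $m$ neurons to a ball of radius $p/\sqrt m$ around its initial position and bound the average empirical loss over $T$ steps by $\mathcal O(T^{-1/2}+m^{-1/2}+\epsilon_p)$. Here $\epsilon_p$ is the error of approximating the solution by neural tangent functions whose transport mapping is bounded by $p$. The projection serves to control the linearization error, and it is natural to view $\epsilon_p>0$ as the unfavorable case. It is also the typical case, and it occurs in the example of \cite{NM} for every $p$.

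We ask what the algorithm computes then. \emph{If the radius is too small to represent the solution, does projected gradient descent find the best network inside the balls, and how fast?} The answer depends on the dimension $d$ of the domain, and it improves as $d$ grows.

\subsubsection*{Contributions}
We keep the network, the initialization and the algorithm of \cite{NM}, with the activation $\tanh$ and general Dirichlet data. For an open and dense set of data (Proposition~\ref{prop:generic}) we prove the following.
\begin{itemize}
\item With probability $1-\mathcal O(m^{1-d/2})$, the global minimizer is the only stationary point. On a non-empty open set of data, spurious local minima exist with probability at least $c\,m^{1-d/2}$. The threshold thus lies between $d=2$ and $d=3$, see Theorem~\ref{thm:landscape}.
\item For $d\ge3$, projected gradient descent approaches the exact minimum at the rate $T^{-(d+1)}$, uniformly in the width. We give a matching lower bound and the rate $T^{-(d+1)/(d+2)}$ for stochastic gradients, see Theorem~\ref{thm:rate}. The required width depends neither on the accuracy nor on the number of integration points.
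\item We derive an overall error estimate for all batch sizes, see Theorem~\ref{thm:overall}. A term of order $m^{-1/2}$ does remain in the loss, but it is an asymptotically Gaussian fluctuation of the optimal value, see Proposition~\ref{prop:clt}.
\end{itemize}
Theorem~\ref{thm:general} gives a weaker bound without any genericity assumption. It applies to the example of \cite{NM}.

\subsubsection*{Related works}
Global convergence of PINN training at finite width is known for a fixed finite set of constraints, when the network is wide enough to interpolate them \cite{GGN,Lyu,Gao}. Other results concern the limit of infinite width \cite{SSC}. Without interpolation, the drift argument of \cite{JT,NM} and the kernel analysis of \cite{NgM} need the width to grow as the accuracy increases. Likewise, the landscape bounds of \cite{VBB} and Shapley--Folkman estimates \cite{AE} leave a gap that closes only as $m\to\infty$. Networks constrained to a neighborhood of their initialization are also studied in \cite{ZZ}, in a regime where zero loss is attainable. The closest result for networks that we know is due to Chizat \cite{Chizat}. He proves exact global convergence with finitely many particles for a problem with a total variation penalty, assuming a sparse non-degenerate minimizer. There the output weights are trained and the particles gather at a few atoms.

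Our mechanism comes from constrained optimization and optimal control. That curved constraint sets speed up gradient projection goes back to \cite{LP,Dunn}, and \cite{VV} proves linear convergence on strongly convex sets for non-convex objectives. Conditions on the sublevel sets of a switching function are standard for bang-bang controls \cite{DH}, and Preininger and Vuong \cite{PV} obtain sharp rates for gradient projection in that setting. The passage from such a growth condition to a rate faster than $1/T$ is taken from these works. What we add is the analysis of the random finite network, whose feasible set has no strong convexity uniform in $m$. This includes the location of all stationary points, the order of the probability of spurious minima, and the rate $T^{-(d+1)}$ together with its lower bound.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}_F$ for the Frobenius norm. Positive constants $c,C,m_0$, and those implied by $\precsim$ and $\mathcal O$, may change from line to line. They depend on $d,\Omega,a,p,\lambda$, on the data and, where present, on the confidence level $\delta$. They never depend on $m$, $T$, the step size or the batch sizes. We abbreviate $h\coloneqq m^{-1/2}$ and $n\coloneqq m/2$.

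\section{Preliminaries on PINNs and Projected Gradient Descent}

Let $d\ge2$ and let $\Omega\subset\R^d$ be a bounded $C^{2,\beta}$ domain. We consider
\[
-\Delta u=f\ \text{ in }\Omega,\qquad u=f_\partial\ \text{ on }\partial\Omega .
\]
Integrals over $\Omega$ and $\partial\Omega$ refer to the uniform probability measures. For $\lambda>0$ we equip $\cH\coloneqq L^2(\Omega)\times L^2(\partial\Omega)$ with the norm $\norm{(r,s)}^2=\int_\Omega r^2+\lambda\int_{\partial\Omega}s^2$. We put $\cD u\coloneqq(\Delta u,u|_{\partial\Omega})$ and call $\ff\coloneqq(f,-f_\partial)\in\cH$ the \emph{data}.

\subsubsection*{Network and loss}
For even $m$ and $\sigma=\tanh$, the network, its residual and the loss are
\[
F(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^mc_i\sigma(\theta_i^Tx),\qquad R(\theta)=\cD F(\cdot;\theta)+\ff,\qquad E(\theta)=\norm{R(\theta)}^2 .
\]
Let $\mu$ be the standard Gaussian conditioned on $Q=[-a,a]^d$. For $i\le n$ we independently draw $w_i\sim\mu$ and a uniform sign $c_i$, and we set $w_{i+n}=w_i$ and $c_{i+n}=-c_i$. The signs stay fixed and $\theta_i(0)=w_i$, so that $F(\cdot;\theta(0))=0$. The feasible set, the optimal value and the \emph{excess loss} are
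\[
\Theta\coloneqq\{\theta: |\theta_i-w_i|\le ph\text{ for all }i\},\qquad E_{\min}\coloneqq\min_\Theta E,\qquad \Ex\coloneqq E-E_{\min}.
\]

Set $\Psi(w)\coloneqq\cD\sigma(w^T\cdot)\in\cH$. The derivatives of $\Psi$ up to order three are bounded on the convex set $\{w:\operatorname{dist}(w,Q)\le p\}$, even in the supremum norm in $x$. Since $R(\theta)=\ff+h\sum_ic_i\Psi(\theta_i)$ and $R(\theta(0))=\ff$, we have on $\Theta$
\begin{equation}\label{eq:smooth}
\norm{R(\theta)}\le C,\qquad \norm{DR(\theta)\xi}\le C\norm\xi_F,\qquad \norm{D^2R(\theta)[\xi,\xi]}\le Ch\norm\xi_F^2 .
\end{equation}
Hence $\nabla E$ is Lipschitz on $\Theta$ with a constant $\Lambda\ge1$ independent of $m$. We put $\eta_0\coloneqq1/(2\Lambda)$.

\subsubsection*{Training algorithm}
The iteration is
\[
\theta(t+1)=\pi_\Theta\bigl(\theta(t)-\eta\nabla E_{S_t}(\theta(t))\bigr),
\]
where $\pi_\Theta$ projects each neuron onto its ball. For \emph{stochastic gradients}, $E_{S_t}$ replaces the two integrals in $E$ by averages over $b_\Omega$ and $b_{\partial\Omega}$ fresh independent uniform points, and $b\coloneqq\min\{b_\Omega,b_{\partial\Omega}\}$. The gradient of a single sample is bounded by a constant times the residual at that sample. Thus $\nabla E_{S_t}$ is unbiased with variance at most $C/b$. For \emph{exact gradients} we have $E_{S_t}=E$ and set $b=\infty$. We write $\E_S$ for the expectation over the integration points.

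It is convenient to write $\theta_i=w_i+hc_iv_i$ with $|v_i|\le p$, so that $\norm{\theta-\theta'}_F^2=\frac1m\sum_i|v_i-v_i'|^2$. For $R\in\cH$ we define the odd, real analytic function
\[
\phi_R(w)\coloneqq\ip{R,\Psi(w)},\qquad\text{and we put}\qquad g_i(\theta)\coloneqq\nabla\phi_{R(\theta)}(\theta_i).
\]
Then $\nabla_{\theta_i}E=2hc_ig_i$, and an exact gradient step reads
\begin{equation}\label{eq:vstep}
v_i(t+1)=\pi_{\{|v|\le p\}}\bigl(v_i(t)-2\eta\, g_i(\theta(t))\bigr).
\end{equation}
A point $\theta\in\Theta$ is \emph{stationary} if $\ip{\nabla E(\theta),\theta'-\theta}\ge0$ for all $\theta'\in\Theta$. This means $g_i(\theta)^Tv_i=-p|g_i(\theta)|$ for all $i$. The curvature of the balls enters through the following implication for $|v|,|v'|\le p$:
\begin{equation}\label{eq:curv}
g^Tv=-p|g|\quad\Longrightarrow\quad g^T(v'-v)\ge\frac{|g|}{2p}|v'-v|^2 .
\end{equation}
Indeed, for $g\ne0$ we have $v=-pg/|g|$, and $|v'-v|^2\le2(p^2-v^Tv')$.

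\section{Exact Optimization Guarantees for Projected GD}

Informally, we show in this section that for $d\ge3$ and typical data
\[
E(\theta(T))-E_{\min}\precsim\frac1{(\eta T)^{d+1}}+\frac\eta b .
\]
By \eqref{eq:curv}, the ball of neuron $i$ supplies a curvature of order $|g_i|$, whereas the nonlinearity of the network is of order $h$. We will see that $g_i$ is close to $\nabla\phi^*(w_i)$ for a deterministic function $\phi^*$. Only neurons initialized within $\mathcal O(h)$ of a critical point of $\phi^*$ can therefore cause trouble, and their expected number is of order $mh^d=m^{1-d/2}$.

\subsection{The Neural Tangent Class and Its Dual Potential}
The class $\mathcal F^p$ of \cite{NM} consists of the functions $u_v(x)=\int\sigma'(w^Tx)\,x^Tv(w)\dd\mu(w)$ with $|v|\le p$. We have
\[
\cD u_v=Av\coloneqq\int D\Psi(w)v(w)\dd\mu(w),\qquad\ip{R,Av}=\int\nabla\phi_R^Tv\dd\mu .
\]
The operator $A\colon L^2(\mu;\R^d)\to\cH$ is Hilbert--Schmidt, so $\cD\mathcal F^p$ is compact and convex. Hence
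\[
\mathcal E_p\coloneqq\min_{|v|\le p}\norm{Av+\ff}^2
\]
is attained at some $v^*$, and the residual $R^*=Av^*+\ff$ is unique and $1$-Lipschitz in $\ff$. We set $u_p\coloneqq u_{v^*}$ and call $\phi^*\coloneqq\phi_{R^*}$ the \emph{dual potential}. By convexity, optimality is equivalent to $(\nabla\phi^*)^Tv^*=-p|\nabla\phi^*|$ almost everywhere.

\begin{defi}
The data are \emph{binding} if $\mathcal E_q<\mathcal E_p$ for some $q>p$. A function in $C^2(Q)$ is \emph{regular} if it has no critical point on $\partial Q$ and its Hessian has $d$ distinct non-zero eigenvalues at every critical point. The data are \emph{regular} if $\phi^*$ is regular.
\end{defi}

Since $2\nabla\phi^*$ is the gradient of the objective at $v^*$, the data are binding if and only if $\phi^*\not\equiv0$. In particular, regular data are binding. For binding data, $\nabla\phi^*$ vanishes only on a null set by analyticity, and we may take
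\[
v^*=v[\phi^*],\qquad v[\phi]\coloneqq-p\,\nabla\phi/|\nabla\phi|\quad(\text{with }0/0\coloneqq0).
\]
For regular data, $\nabla\phi^*$ is bi-Lipschitz near each of its finitely many zeros in $Q$. Therefore
\begin{equation}\label{eq:sublevel}
\mu(|\nabla\phi^*|\le s)\le Cs^d\qquad\text{for all }s>0 .
\end{equation}
We also record a stability estimate. If $\phi\in C^1(Q)$ and $R=Av[\phi]+\ff$, then
\begin{equation}\label{eq:stab}
\norm{R-R^*}^2\le\ip{R,R-R^*}=\int\nabla\phi_R^T(v[\phi]-v^*)\dd\mu\le2p\sup_Q|\nabla\phi_R-\nabla\phi|,
\end{equation}
because $\ip{R^*,R-R^*}\ge0$ and $\nabla\phi^T(v[\phi]-v^*)\le0$.

\begin{prop}[Regular data are generic]\label{prop:generic}
For every $p>0$, the regular data form an open and dense subset of $\cH$. Moreover, there is a non-empty open set of $f\in L^2(\Omega)$ for which $(f,0)$ is regular and $\phi^*$ has a critical point in $Q$.
\end{prop}

The proof is given in the appendix. We do not know whether regular data are also dense within the subspace $f_\partial=0$.

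\subsection{Stationary Points and One-Point Convexity}
We now state three auxiliary results, which are also proved in the appendix. For binding data let $g_i^*\coloneqq\nabla\phi^*(w_i)$, $\gamma_i\coloneqq|g_i^*|$ and $v_i^*\coloneqq v^*(w_i)$, and define
\[
Z\coloneqq\frac1m\sum_{i}D\Psi(w_i)v_i^*-Av^*,\qquad Y\coloneqq\frac1m\sum_i\min\{\sqrt m,\gamma_i^{-1}\},\qquad X\coloneqq1+\sqrt m\norm Z+\sqrt Y .
\]

\begin{lem}[Location of stationary points]\label{lem:loc}
For binding data there is a constant $C_1$ such that every stationary point $\theta$ satisfies
\[
\norm{R(\theta)-R^*}\le C_1hX\qquad\text{and}\qquad\max_i|g_i(\theta)-g_i^*|\le C_1hX .
\]
\end{lem}

\begin{lem}[Random initialization]\label{lem:prob}
Let the data be regular and put $N^*(s)\coloneqq\frac1m\#\{i:\gamma_i\le s\}$.
\begin{enumerate}
\item For every $K>0$ we have $\Prob(\min_i\gamma_i\le KhX)\le CK^dm^{1-d/2}$.
\item For every $\delta\in(0,1)$ there is a $K$, independent of $m$, such that the event
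\[
\cG_K\coloneqq\{X\le K\text{ and }N^*(s)\le Ks^d\text{ for all }s>0\}
\]
has probability at least $1-\delta$.
\end{enumerate}
\end{lem}

From now on, $\hat\theta$ denotes a global minimizer of $E$ on $\Theta$, with coordinates $\hat v_i$. We put $\hat R\coloneqq R(\hat\theta)$, $\hat g_i\coloneqq g_i(\hat\theta)$ and
\[
N(s)\coloneqq\frac1m\#\{i:|\hat g_i|\le s\},\qquad G(\theta)\coloneqq\norm{R(\theta)-\hat R}^2+\frac2m\sum_i\hat g_i^T(v_i-\hat v_i).
\]
By \eqref{eq:curv}, every summand in $G$ is non-negative.

\begin{lem}[One-point convexity]\label{lem:convex}
There is a constant $C_0$ such that, with $\varepsilon\coloneqq2pC_0hN(C_0h)$, all $\theta\in\Theta$ and $s>0$ satisfy
\begin{align}
\norm{\theta-\hat\theta}_F^2&\le\frac psG(\theta)+4p^2N(s),\label{eq:growth}\\
\tfrac12G(\theta)-\varepsilon\le\Ex(\theta)&\le\tfrac32G(\theta)+\varepsilon,\label{eq:equiv}\\
\ip{\nabla E(\theta),\theta-\hat\theta}&\ge\tfrac12G(\theta)-\varepsilon .\label{eq:onepoint}
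\end{align}
\end{lem}

On $\cG_K$, Lemma~\ref{lem:loc} gives $N(s)\le N^*(s+C_1Kh)$, and hence
\begin{equation}\label{eq:good}
\norm{\hat R-R^*}\precsim h,\qquad N(s)\precsim(s+h)^d,\qquad\varepsilon\precsim h^{d+1}.
\end{equation}

\subsection{The Loss Landscape}

\begin{thm}[Uniqueness of the Stationary Point]\label{thm:landscape}
Let the data be regular.
\begin{enumerate}
\item With probability at least $1-Cm^{1-d/2}$, the point $\hat\theta$ is the only stationary point of $E$ on $\Theta$, and $|\hat\theta_i-\theta_i(0)|=p/\sqrt m$ for every $i$.
\item Suppose that $\phi^*$ has a critical point in $Q$ and that $m\ge m_0$. With probability at least $c\,m^{1-d/2}$, there is a local minimizer $\theta$ of $E$ on $\Theta$ with $\Ex(\theta)\ge c\,m^{-3/2}$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Uniqueness:} By Lemma~\ref{lem:prob}, we have $\min_i\gamma_i>(C_0+C_1)hX$ with the stated probability. Lemma~\ref{lem:loc} then gives $|\hat g_i|>C_0h$ for all $i$. Hence $|\hat v_i|=p$ and $\varepsilon=0$. If $\theta$ is stationary, the left-hand side of \eqref{eq:onepoint} is non-positive, so $G(\theta)=0$. Now \eqref{eq:growth} with $s=C_0h$ yields $\theta=\hat\theta$.

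\smallskip\noindent\textbf{Removing one pair of neurons:} For (2), fix $j\le n$ and delete the neurons $j$ and $j+n$, keeping all normalizations. We mark the quantities of the reduced network with a prime, and we choose its minimizer $\hat\theta'$ as a measurable function of the remaining initial weights and signs. The proofs of Lemmas~\ref{lem:loc} and \ref{lem:convex} apply unchanged with sums over the remaining neurons. Moreover, $X'\le X+C$ and $N^{*\prime}\le N^*$. For a large constant $K$, the analogue $\cG^j$ of $\cG_K$ for the reduced network thus has probability at least $1/2$, and it is independent of $w_j$. We work on this event.

By \eqref{eq:equiv}, \eqref{eq:good} and $d\ge2$, we have $\Ex'\ge\frac12\norm{R'-\hat R'}^2-Ch^3$. Since also $\Ex'\ge\sqrt h\,\Ex'$, it follows that
\[
\norm{R'}^2\ge\norm{\hat R'}^2+\tfrac12\sqrt h\,\norm{R'-\hat R'}^2-Ch^{7/2}.
\]
The full residual is $R'+P$, where $P=hc_j(\Psi(\theta_j)-\Psi(\theta_{j+n}))$ satisfies $\norm P\le Ch^2$. We expand
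\[
E=\norm{R'}^2+2\ip{\hat R',P}+2\ip{R'-\hat R',P}+\norm P^2 .
\]
For a lower bound we use $2|\ip{R'-\hat R',P}|\le\frac12\sqrt h\norm{R'-\hat R'}^2+Ch^{7/2}$, and for an upper bound we insert $\hat\theta'$. With $\psi\coloneqq\phi_{\hat R'}$ this gives, uniformly in the positions of the two neurons,
\begin{equation}\label{eq:cavity}
\min_{\theta'}E=\norm{\hat R'}^2+2hc_j\bigl(\psi(\theta_j)-\psi(\theta_{j+n})\bigr)+\mathcal O(h^{7/2}).
\end{equation}

\smallskip\noindent\textbf{A double well:} Let $w^\circ\in\operatorname{int}Q$ be a critical point of $\phi^*$ with Hessian $H$. Choose a sign $\varsigma$ such that the smallest eigenvalue $-\ell$ of $\varsigma H$ is negative, and let $e$ be a corresponding unit eigenvector. Put $q(z)\coloneqq\varsigma z^THz$. As the eigenvalue is simple, there is an $\ell'\in[0,\ell)$ with $q(z)\ge-\ell'|z|^2$ for $z\perp e$.

By \eqref{eq:good}, $\psi-\phi^*$ is $\mathcal O(h)$ in $C^3$. For large $m$, the implicit function theorem provides a critical point $\hat w$ of $\psi$ with $|\hat w-w^\circ|\le Ch$, which does not depend on $w_j$. Suppose that $w_j=\hat w+h\zeta$ with $|\zeta|\le1$, and let $k\in\{j,j+n\}$ be the index with $c_k=\varsigma$. We minimize \eqref{eq:cavity} over the other neuron of the pair and expand $\psi$ at $\hat w$. For $|z|\le p$ we obtain
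\begin{equation}\label{eq:well}
\min\{E(\theta):\theta\in\Theta,\ \theta_k=w_j+hz\}=\mathrm{const}+h^3\bigl(q(\zeta+z)+\mathcal O(\sqrt h)\bigr),
\end{equation}
where the constant does not depend on $z$.

Let $q_+(\zeta)$, $q_-(\zeta)$ and $q_0(\zeta)$ be the minima of $q(\zeta+z)$ over those $|z|\le p$ with $e^Tz\ge0$, $e^Tz\le0$ and $e^Tz=0$, respectively. At $\zeta=\alpha e$ with $\alpha>0$ we have $q(\zeta+z)=q(z)-2\ell\alpha e^Tz-\ell\alpha^2$, and therefore
\[
q_+\le-\ell(p+\alpha)^2,\qquad-\ell(p^2+\alpha^2)\le q_-\le-\ell(p-\alpha)^2,\qquad q_0\ge-\ell'p^2-\ell\alpha^2 .
\]
For small $\alpha$ this gives $q_+<q_-<q_0$. By continuity, $q_++c\le q_-\le q_0-c$ on a fixed ball $W$ inside the unit ball. Let $\zeta\in W$, let $m$ be large, and minimize $E$ over $\{\theta\in\Theta:e^T(\theta_k-w_j)\le0\}$. By \eqref{eq:well} and $q_-\le q_0-c$, any minimizer satisfies the additional constraint strictly. It is thus a local minimizer on $\Theta$. Since $q_++c\le q_-$, its excess loss is at least $ch^3/2$.

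\smallskip\noindent\textbf{Combining the pairs:} Let $B_j\coloneqq\cG^j\cap\{w_j\in\hat w+hW\}$. The density of $\mu$ is bounded below on $Q$, so $\Prob(B_j)\ge ch^d$. Since $B_j\subset\{|w_j-w^\circ|\le Ch\}$, we also have $\Prob(B_j)\le Ch^d$ and $\Prob(B_i\cap B_j)\le Ch^{2d}$ for $i\ne j$. The second moment inequality and $nh^d\le1$ give
\[
\Prob\Bigl(\bigcup_{j\le n}B_j\Bigr)\ge\frac{(cnh^d)^2}{Cnh^d+Cn^2h^{2d}}\ge c\,m^{1-d/2}.\qedhere
\]
\end{proof}

\begin{rem}
For $d=2$, the size $m^{-3/2}$ in (2) is the right one. Indeed, \eqref{eq:equiv} and \eqref{eq:onepoint} give $\Ex\le4\varepsilon$ at every stationary point, and $\varepsilon\precsim m^{-3/2}$ on $\cG_K$. Part (2) concerns the landscape. We do not claim that the iteration started at $\theta(0)$ ends in a spurious minimum.
\end{rem}

\subsection{Sharp Finite-Time Bounds}

\begin{thm}[Convergence to the Exact Minimum]\label{thm:rate}
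Let the data be regular and let $\delta\in(0,1)$. For $m\ge m_0$, $\eta\le\eta_0$ and $T\ge1$, the following statements hold with probability at least $1-\delta$ over the initialization.
\begin{enumerate}
\item For $d\ge3$ and exact gradients,
\[
E(\theta(T))-E_{\min}\le\frac C{(\eta T)^{d+1}}\exp\Bigl(-\frac{c\,\eta T}{m^{1/d}}\Bigr).
\]
\item For $d\ge3$ and stochastic gradients,
\[
\frac1T\sum_{t=T}^{2T-1}\E_S\,E(\theta(t))-E_{\min}\le C\Bigl(\frac1{(\eta T)^{d+1}}+\frac\eta b\Bigr).
\]
\item For $d=2$, both bounds hold without the exponential factor and with $Cm^{-3/2}$ added.
\item Suppose that $d\ge2$, that $\phi^*$ has a critical point in $Q$ and that $1\le\eta T\le c\,m^{1/d}$. Then, for exact gradients,
\[
E(\theta(T))-E_{\min}\ge\frac c{(\eta T)^{d+1}} .
\]
\end{enumerate}
\end{thm}

\begin{rem}
For $b=1$ and $\eta=\eta_0T^{-(d+1)/(d+2)}$, part (2) gives the rate $T^{-(d+1)/(d+2)}$. Part (4) shows that the exponent $d+1$ cannot be improved uniformly in $m$. Unlike the constants in \cite{NM}, ours involve the data through \eqref{eq:sublevel}, and we make no claim about their growth in $d$ or $p$.
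\end{rem}

The upper bounds rest on a drift estimate. We center the Lyapunov function at the true minimizer, rather than at a sampled transport mapping as in \cite{JT,NM}.

\begin{prop}[Drift estimate]\label{prop:drift}
Let $\kappa,K>0$ and $s_0\in[0,1]$. Suppose that $N(s)\le K(s+s_0)^\kappa$ for all $s>0$ and that $\varepsilon\le Ks_0^{1+\kappa}$. Then, for $\eta\le\eta_0$ and with constants that also depend on $\kappa$ and $K$,
\begin{equation}\label{eq:driftbound}
\frac1T\sum_{t=T}^{2T-1}\E_S\Ex(\theta(t))\precsim\frac1{(\eta T)^{1+\kappa}}+s_0^{1+\kappa}+\frac\eta b .
\end{equation}
For exact gradients, the right-hand side also bounds $\Ex(\theta(T))$. If in addition $s_0=0$ and $N(s_1)=0$ for some $s_1\in(0,1]$, this last bound may be multiplied by $\exp(-c\,s_1\eta T)$.
\end{prop}

\begin{proof}
\textbf{One step:} Let $\cL(\theta)\coloneqq\norm{\theta-\hat\theta}_F^2+2\eta\Ex(\theta)$. Write a step as $\theta^+=\pi_\Theta(\theta-\eta(\nabla E(\theta)+\xi))$, where $\xi$ is the centered noise. The variational inequality of the projection gives
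\[
\norm{\theta^+-\hat\theta}_F^2\le\norm{\theta-\hat\theta}_F^2-\norm{\theta^+-\theta}_F^2-2\eta\ip{\nabla E(\theta)+\xi,\theta^+-\hat\theta}.
\]
By $\eta\Lambda\le1/2$ and Young's inequality,
\begin{align*}
-2\eta\ip{\nabla E(\theta),\theta^+-\theta}&\le2\eta\bigl(E(\theta)-E(\theta^+)\bigr)+\tfrac12\norm{\theta^+-\theta}_F^2,\\
-2\eta\ip{\xi,\theta^+-\theta}&\le2\eta^2\norm\xi_F^2+\tfrac12\norm{\theta^+-\theta}_F^2 .
\end{align*}
Taking the expectation and using \eqref{eq:onepoint}, we arrive at
\begin{equation}\label{eq:drift}
\E_S[\cL(\theta^+)\mid\theta]\le\cL(\theta)-\eta G(\theta)+2\eta\varepsilon+C\eta^2/b .
\end{equation}

\smallskip\noindent\textbf{Lower bounding $G$:} We use \eqref{eq:growth} with $s=G^{1/(1+\kappa)}$, or with $s\downarrow0$ if $G=0$. This gives $\norm{\theta-\hat\theta}_F^2\precsim G^{\kappa/(1+\kappa)}+s_0^\kappa$. Since $\Ex$ is bounded, \eqref{eq:equiv} then implies
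\[
\cL^{1+1/\kappa}+\Ex\precsim G+s_0^{1+\kappa}.
\]
Put $a_t\coloneqq\E_S\cL(\theta(t))$ and $\omega\coloneqq s_0^{1+\kappa}+\eta/b\le2$. By \eqref{eq:drift} and Jensen's inequality,
\begin{equation}\label{eq:rec}
a_{t+1}\le a_t-c\eta\bigl(a_t^{1+1/\kappa}+\E_S\Ex(\theta(t))\bigr)+C\eta\omega .
\end{equation}

\smallskip\noindent\textbf{Solving the recursion:} Define $\bar a$ by $c\bar a^{1+1/\kappa}=2C\omega$. Whenever $a_t>\bar a$, we have $a_{t+1}\le a_t-\frac c2\eta a_t^{1+1/\kappa}$, and hence $a_{t+1}^{-1/\kappa}\ge a_t^{-1/\kappa}+c\eta/(2\kappa)$ by convexity. Once the sequence has reached $[0,\bar a]$, it never exceeds $\bar a+C\eta\omega$. Consequently
\[
a_T\precsim(\eta T)^{-\kappa}+\omega^{\kappa/(1+\kappa)} .
\]
Summing \eqref{eq:rec} over $T\le t<2T$ bounds the left-hand side of \eqref{eq:driftbound} by a multiple of $a_T/(\eta T)+\omega$. Young's inequality now yields \eqref{eq:driftbound}.

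\smallskip\noindent\textbf{Exact gradients:} We may assume $T\ge3$, as $\Ex$ is bounded and $\eta\le1$. Since $\eta\le1/\Lambda$, the loss is non-increasing, so \eqref{eq:driftbound} with $T'=\lfloor T/3\rfloor$ in place of $T$ bounds $\Ex(\theta(T))$. If $s_0=0$ and $N(s_1)=0$, then \eqref{eq:growth} and \eqref{eq:equiv} give $\cL\precsim G/s_1$. By \eqref{eq:drift} we obtain $a_{2T'}\le\exp(-cs_1\eta T')a_{T'}$. Summing \eqref{eq:rec} over $2T'\le t<3T'$ gives $\Ex(\theta(T))\precsim a_{2T'}/(\eta T')$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We choose $K$ with $\Prob(\cG_K)\ge1-\delta/2$ and work on $\cG_K$.

\smallskip\noindent\textbf{Upper bounds:} By \eqref{eq:good}, Proposition~\ref{prop:drift} applies with $\kappa=d$ and $s_0=h$. This proves (3). Now let $d\ge3$. From $1/m\le N^*(\gamma_i)\le K\gamma_i^d$ we get $\gamma_i\ge(Km)^{-1/d}$, and this exceeds $2(C_0+C_1K)h$ for $m\ge m_0$. Lemma~\ref{lem:loc} therefore gives $|\hat g_i|\ge\gamma_i/2>C_0h$ for all $i$. It follows that $\varepsilon=0$, that $N(s)\le N^*(2s)\precsim s^d$, and that $N(s_1)=0$ for $s_1=c\,m^{-1/d}$. Proposition~\ref{prop:drift} with $s_0=0$ proves (1) and (2).

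\smallskip\noindent\textbf{Lower bound:} Put $\tau\coloneqq\eta T$. The projection in \eqref{eq:vstep} is non-expansive, $v_i(0)=0$, and the maps $\nabla\phi_{R(\theta)}$ are uniformly Lipschitz. Hence
\begin{equation}\label{eq:lip}
|v_i(T)-v_j(T)|\le C\tau\bigl(|w_i-w_j|+h\bigr)\qquad\text{for all }i,j .
\end{equation}
Let $w^\circ$ be a critical point of $\phi^*$ in $Q$ with Hessian $H$, and fix a unit vector $e$. Set $r\coloneqq c'/\tau$, and let $U_\pm$ be the balls with centers $w^\circ\pm re$ and radius $\varrho r$. We first choose $\varrho$ and $c'$ small, and then the constant $c$ in the condition $\tau\le cm^{1/d}$. Note that
\[
r\le c',\qquad\tau h\le c,\qquad h/r\le c/c',\qquad mr^d\ge(c'/c)^d .
\]
Thus $U_\pm\subset Q$. By Chebyshev's inequality, with probability at least $1-\delta/2$ each of the two balls contains $w_i$ for at least $m\mu(U_\pm)/2$ indices $i$.

By \eqref{eq:lip}, all $v_i(T)$ with $w_i\in U_+\cup U_-$ lie within $p/4$ of one vector $\bar v$ with $|\bar v|\le p$. Choose the sign for which $\pm(He)^T\bar v\ge0$. For $w_i$ in the corresponding ball, Lemma~\ref{lem:loc} gives $\hat g_i=\pm rHe+\mathcal O(\varrho r+r^2+h)$. Therefore
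\[
\hat g_i^T(v_i(T)-\hat v_i)\ge\hat g_i^T\bar v+\tfrac34p|\hat g_i|\ge\tfrac34pr|He|-C(\varrho r+r^2+h)\ge\tfrac12pr|He| .
\]
Since $H$ is invertible, this yields $G(\theta(T))\ge c''r^{d+1}$ with $c''>0$ independent of $c$. Finally, $\varepsilon\precsim h^{d+1}\le(c/c')^{d+1}r^{d+1}$, so (4) follows from \eqref{eq:equiv} when $c$ is small.
\end{proof}

\begin{rem}[A fixed integration set]
Theorem~\ref{thm:landscape}(1) and Theorem~\ref{thm:rate}(1) use the data only through a bound on $\norm\ff$ and through \eqref{eq:sublevel}. The latter holds uniformly on a $C^2$-neighborhood of $\phi^*$. Now fix a uniform sample $S$ and replace $\cH$ by its empirical version. By the law of large numbers, the potential of $R^*|_S$ tends to $\phi^*$ in $C^2(Q)$ as $b\to\infty$. By \eqref{eq:stab}, so does the empirical dual potential. With probability tending to one over $S$, both statements therefore hold for full-batch descent on $E_S$, with constants independent of the number of points.
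\end{rem}

\subsection{Arbitrary Binding Data and an Example}
Without regularity, the exponents $1$ in $\eta T$ and $1/2$ in $m$ are still exceeded.

\begin{thm}[Binding Data]\label{thm:general}
For all binding data there is a $\kappa>0$ with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$ we have for all $\eta\le\eta_0$ and $T\ge1$
\[
\frac1T\sum_{t=T}^{2T-1}\E_S\,E(\theta(t))-E_{\min}\precsim\frac1{(\eta T)^{1+\kappa}}+\frac1{m^{(1+\kappa)/2}}+\frac\eta b .
\]
\end{thm}

\begin{proof}
Some partial derivative $\chi$ of $\phi^*$ is a non-zero analytic function. Near each point of $Q$, a directional derivative of $\chi$ of some finite order is thus bounded away from zero. On an interval, a bound $|\chi^{(k)}|\ge c$ with $k\ge1$ implies that $\{|\chi|\le s\}$ has length $\mathcal O(s^{1/k})$. Fubini's theorem and compactness give $\mu(|\nabla\phi^*|\le s)\le Cs^{2\kappa}$ for some $\kappa>0$.

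We have $\E\norm Z^2\le C/m$ and $Y\le\sqrt m$. By Markov's inequality and \eqref{eq:daniels} below, with probability at least $1-\delta$ we get $hX\precsim\sqrt h$ and $N^*(s)\precsim s^{2\kappa}$ for all $s$. Lemma~\ref{lem:loc} then yields
\[
N(s)\precsim\min\{1,(s+\sqrt h)^{2\kappa}\}\precsim(s+h)^\kappa ,
\]
and hence $\varepsilon\precsim h^{1+\kappa}$. It remains to apply Proposition~\ref{prop:drift} with $s_0=h$.
\end{proof}

If $\overline\Omega\cap-\overline\Omega=\emptyset$, the data are binding whenever $\mathcal E_p>0$. To see this, suppose that $\phi^*\equiv0$. All odd-order Taylor coefficients of $\tanh$ are non-zero, so differentiation at $w=0$ gives $\ip{R^*,\cD u}=0$ for every odd polynomial $u$. On $\overline\Omega$, every $u\in C^\infty(\R^d)$ agrees with a smooth odd function and is therefore a $C^2$-limit of odd polynomials. The space $\cD C^\infty(\R^d)$ is dense in $\cH$, because the Dirichlet problem with smooth data is solvable in $H^2(\Omega)$. Hence $R^*=0$.

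The experiment in \cite{NM} uses the unit disc centered at $(0,2)$ with $f=1$ and $f_\partial=0$. The function $\Delta u_p$ is odd and analytic on $\R^2$, so it cannot equal $-1$ on the disc. These data are thus binding for every $p$, and Theorem~\ref{thm:general} applies.

\section{Overall Error Analysis}

We now transfer the optimization bounds to function space. As in \cite{NM}, we use the regularity estimate
\begin{equation}\label{eq:reg}
\norm u_{H^{1/2}(\Omega)}\le c_{\mathrm{reg}}\norm{\cD u}\qquad\text{for }u\in H^2(\Omega),
\end{equation}
see \cite{MZ} and, for non-smooth boundaries, \cite{JK}. For a solution $u^*\in H^2(\Omega)$ it gives $\norm{u_p-u^*}_{H^{1/2}(\Omega)}\le c_{\mathrm{reg}}\sqrt{\mathcal E_p}$. This part of the error is caused by the radius alone. The next result bounds the remaining part.

\begin{thm}[Overall Error]\label{thm:overall}
Let $d\ge2$, let the data be regular, and let $\delta\in(0,1)$ and $m\ge m_0$. With probability at least $1-\delta$ over the initialization, exact gradients with $\eta=\eta_0$ give
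\[
\norm{F(\cdot;\theta(T))-u_p}_{H^{1/2}(\Omega)}^2\precsim T^{-(d+1)}+m^{-1},
\]
and stochastic gradients with any batch sizes and $\eta=\eta_0T^{-(d+1)/(d+2)}$ give
\[
\frac1T\sum_{t=T}^{2T-1}\E_S\norm{F(\cdot;\theta(t))-u_p}_{H^{1/2}(\Omega)}^2\precsim T^{-\frac{d+1}{d+2}}+m^{-1}.
\]
\end{thm}

Before the proof, we determine the optimal value. This explains why a bound that compares the loss with the infinite-width class must in general contain a term of order $m^{-1/2}$.

\begin{prop}[Fluctuation of the optimal value]\label{prop:clt}
For regular data, $\sqrt m\,(E_{\min}-\mathcal E_p)$ converges in distribution to a centered Gaussian with variance $8p^2\operatorname{Var}_\mu(|\nabla\phi^*|)$.
\end{prop}

\begin{proof}
Let $z_i\coloneqq\hat v_i-v_i^*$. Stationarity gives $\hat g_i^Tz_i\le0$. By \eqref{eq:curv} and Lemma~\ref{lem:loc},
\[
\frac{\gamma_i}{2p}|z_i|^2\le(g_i^*)^Tz_i\le C_1hX|z_i| .
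\]
Together with $|z_i|\le2p$, this yields $\frac1m\sum_i|z_i|\precsim hXY\le hX^3$. Taylor expansion gives
\[
\ip{R^*,\hat R-R^*}=\ip{R^*,Z}+\frac1m\sum_i(g_i^*)^Tz_i+\frac h{2m}\sum_ic_iD^2\phi^*(w_i)[\hat v_i,\hat v_i]+\mathcal O(h^2).
\]
If $\hat v_i$ is replaced by $v_i^*$, the last sum cancels in pairs. Hence all terms after $\ip{R^*,Z}$ are $\mathcal O(h^2X^4)$. Since also $\norm{\hat R-R^*}^2\precsim h^2X^2$, we find
\[
E_{\min}-\mathcal E_p=-2p\Bigl(\frac1n\sum_{i\le n}\gamma_i-\int|\nabla\phi^*|\dd\mu\Bigr)+\mathcal O(X^4/m).
\]
By Lemma~\ref{lem:prob}, $X$ is bounded in probability. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overall}]
We have $\cD(F(\cdot;\theta)-u_p)=R(\theta)-R^*$. On $\cG_K$, \eqref{eq:equiv} and \eqref{eq:good} give
\[
\norm{R(\theta)-R^*}^2\le2G(\theta)+2\norm{\hat R-R^*}^2\precsim\Ex(\theta)+m^{-1}.
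\]
The claims follow from \eqref{eq:reg} and parts (1)--(3) of Theorem~\ref{thm:rate}, which hold on $\cG_K$.
\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Put $U\coloneqq R(\theta)-R^*$ and $z_i\coloneqq v_i-v_i^*$. Linearizing $R$ at $\theta(0)$ with \eqref{eq:smooth} gives
\[
U=\frac1m\sum_iD\Psi(w_i)z_i+Z+\mathcal O(h).
\]
Taking the inner product with $U$, we obtain
\[
\norm U^2\le\frac1m\sum_i\bigl(\nabla\phi_{R(\theta)}(w_i)-g_i^*\bigr)^Tz_i+\norm U(\norm Z+Ch).
\]
We have $|\nabla\phi_{R(\theta)}(w_i)-g_i(\theta)|\le Ch$, and stationarity gives $g_i(\theta)^Tz_i\le0$. By \eqref{eq:curv} and $|z_i|\le2p$, the $i$-th summand is therefore at most
\[
Ch|z_i|-\frac{\gamma_i}{2p}|z_i|^2\precsim h^2\min\{\sqrt m,\gamma_i^{-1}\}.
\]
Thus $\norm U^2\le Ch^2Y+\norm U(\norm Z+Ch)$, which implies $\norm U\precsim hX$. The second claim follows from $|g_i(\theta)-g_i^*|\le Ch+C\norm U$.
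\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
We first show that every moment of $X$ is bounded uniformly in $m$. The vector $Z$ is an average of $n$ independent, centered and bounded elements of $\cH$. Hence $\E\norm Z^2\le C/m$, and changing one $w_j$ changes $\sqrt m\norm Z$ by at most $Ch$. By McDiarmid's inequality \cite{McD}, $\sqrt m\norm Z$ has uniformly sub-Gaussian tails. Next, $Y$ is a sum of $n$ independent variables with values in $[0,2]$. Moreover, $\E Y\le\int|\nabla\phi^*|^{-1}\dd\mu<\infty$ by \eqref{eq:sublevel} and $d\ge2$. Since $e^y\le1+4y$ on $[0,2]$, we get $\E e^Y\le e^{4\E Y}\le C$.

(1) Let $\tilde X$ arise from $X$ by replacing $w_1=w_{1+n}$ with an independent copy. Then $\tilde X$ is independent of $\gamma_1$, and $X\le\tilde X+C$. A union bound and \eqref{eq:sublevel} give
\[
\Prob(\min_i\gamma_i\le KhX)\le n\,\Prob\bigl(\gamma_1\le Kh(\tilde X+C)\bigr)\le CnK^dh^d\,\E(\tilde X+C)^d\precsim K^dm^{1-d/2}.
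\]

(2) By Daniels' theorem \cite{Daniels}, the empirical distribution function of an i.i.d.\ sample is everywhere at most $1/\delta$ times the true one, with probability at least $1-\delta$. For $\gamma_1,\dots,\gamma_n$ this reads
\begin{equation}\label{eq:daniels}
\Prob\bigl(N^*(s)\le\delta^{-1}\mu(|\nabla\phi^*|\le s)\text{ for all }s>0\bigr)\ge1-\delta .
\end{equation}
We apply this with $\delta/2$, insert \eqref{eq:sublevel}, and use Markov's inequality for $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
If $|\hat g_i|>s$, then \eqref{eq:curv} gives $|v_i-\hat v_i|^2\le\frac{2p}s\hat g_i^T(v_i-\hat v_i)$. For the other neurons we use $|v_i-\hat v_i|^2\le4p^2$. Averaging proves \eqref{eq:growth}.

Put $\rho\coloneqq\norm{\theta-\hat\theta}_F$ and $R\coloneqq R(\theta)$. By \eqref{eq:smooth}, both $DR(\hat\theta)(\theta-\hat\theta)$ and $DR(\theta)(\theta-\hat\theta)$ equal $R-\hat R+\mathcal O(h\rho^2)$. Since $\ip{\hat R,DR(\hat\theta)(\theta-\hat\theta)}=\frac1m\sum_i\hat g_i^T(v_i-\hat v_i)$, we obtain
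\begin{align*}
\Ex(\theta)&=\norm{R-\hat R}^2+2\ip{\hat R,R-\hat R}=G(\theta)+\mathcal O(h\rho^2),\\
\ip{\nabla E(\theta),\theta-\hat\theta}&=2\ip{R,R-\hat R}+\mathcal O(h\rho^2)=\norm{R-\hat R}^2+G(\theta)+\mathcal O(h\rho^2).
\end{align*}
Choose $C_0$ such that both remainders are at most $C_0h\rho^2/(2p)$ in absolute value. By \eqref{eq:growth} with $s=C_0h$, this is at most $G(\theta)/2+\varepsilon$.
\end{proof}

For Proposition~\ref{prop:generic}, let $\cX$ be the space of odd functions in $C^2(Q)$, and let $\cX_0\coloneqq\{\phi\in\cX:\nabla\phi(0)=0\}$.

\begin{lem}[Density of potentials]\label{lem:dense}
The set $\{\phi_{(r,0)}:r\in L^2(\Omega)\}$ is dense in $\cX_0$, and $\{\phi_R:R\in\cH\}$ is dense in $\cX$.
\end{lem}

\begin{proof}
We have $\phi_{(r,0)}(w)=|w|^2\int_\Omega r(x)\sigma''(w^Tx)\dd x\in\cX_0$. Suppose that $L\in\cX^*$ annihilates all these functions. The map $x\mapsto L(|w|^2\sigma''(w^Tx))$ is analytic on $\R^d$ and vanishes on $\Omega$, so it vanishes identically. Differentiating at $x=0$ shows that $L(|w|^2P)=0$ for every odd polynomial $P$, and hence for every $P\in\cX$. In particular, $L$ annihilates all elements of $\cX$ that vanish near $0$. These are dense in $\cX_0$ by a cutoff argument, because the value, gradient and Hessian of any $\phi\in\cX_0$ vanish at $0$. The Hahn--Banach theorem gives the first claim. The second follows because $\nabla\phi_{(0,s)}(0)=\lambda\int_{\partial\Omega}s(x)x\dd x$ takes every value in $\R^d$.
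\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
\textbf{Openness:} The regular functions form an open subset of $\cX$, on which the number of critical points is locally constant. The map $\ff\mapsto\phi^*\in\cX$ is continuous.

\smallskip\noindent\textbf{Residuals with a regular potential are dense:} Fix $R\in\cH$. By Lemma~\ref{lem:dense} there are $R_1,\dots,R_d$ whose potentials are so close to the coordinate functions that the matrix $J(w)$ with columns $\nabla\phi_{R_k}(w)$ is invertible on $Q$. For $\xi\in\R^d$, the potential of $R+\sum_k\xi_kR_k$ has the gradient $J(w)(\xi-\Xi(w))$, where $\Xi\coloneqq-J^{-1}\nabla\phi_R$. By Sard's theorem, almost every $\xi$ is a regular value of $\Xi$ outside the null set $\Xi(\partial Q)$. For such $\xi$, all critical points in $Q$ are interior and non-degenerate.

These points come in finitely many pairs $\pm w^{(l)}$, and $w^{(l)}\ne0$ because the Hessian of an odd function vanishes at $0$. The linear map that sends $\phi\in\cX$ to its gradients and Hessians at the points $w^{(l)}$ is onto a finite-dimensional space. It remains onto on a dense subspace. Hence there is an $R_0\in\cH$ whose potential has, at each $w^{(l)}$, zero gradient and the Hessian $\operatorname{diag}(1,\dots,d)$ in an eigenbasis of the given Hessian. Adding a small positive multiple of $R_0$ separates the eigenvalues and creates no new critical points.

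\smallskip\noindent\textbf{From residuals to data:} If $\phi_R\not\equiv0$, the optimality condition shows that the data $\ff(R)\coloneqq R-Av[\phi_R]$ have the optimal residual $R$. The map $R\mapsto\ff(R)$ is continuous on $\{\phi_R\not\equiv0\}$ by dominated convergence, and all binding data lie in its range. By the previous step, binding data are therefore limits of regular data.

Non-binding data lie in $\mathcal N-\cD\mathcal F^p$, where $\mathcal N\coloneqq\{R:\phi_R\equiv0\}$. The image of this set in $\cH/\mathcal N$ is compact, and the quotient is infinite-dimensional by Lemma~\ref{lem:dense}. So the set has empty interior, and the regular data are dense in $\cH$.

\smallskip\noindent\textbf{Homogeneous boundary values:} Write $A=(A_1,A_2)$. Define the positive definite matrices $M(w)\coloneqq\lambda\int_{\partial\Omega}\sigma'(w^Tx)xx^T\dd x$ and $\bar M\coloneqq\int M\dd\mu$, so that $\nabla\phi_{(0,A_2v)}(0)=\int Mv\dd\mu$. We first construct a regular $\phi\in\cX$ that has a critical point and satisfies
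\[
\Gamma(\phi)\coloneqq\nabla\phi(0)-\int Mv[\phi]\dd\mu=0 .
\]
Fix a unit vector $e$. Take a smooth odd function $\chi$ that equals $e^Tw$ outside a compact subset of the open unit ball, has $\nabla\chi(0)=-p\bar Me\ne0$, and has a non-degenerate critical point. We add a small generic linear function, multiplied by an even cutoff that equals one near the critical set and is supported in the punctured ball. This makes all critical points non-degenerate. Small odd bumps, quadratic near these points, then make the eigenvalues of the Hessians distinct.

For $\xi$ in a small fixed ball around $0$ and every $t\in(0,a)$, the function $\phi_{t,\xi}(w)\coloneqq t\chi(w/t)+\xi^Tw$ is then regular and has a critical point. The maps $\xi\mapsto\Gamma(\phi_{t,\xi})$ are continuous, and as $t\to0$ they converge uniformly to
\[
\xi\mapsto\xi+p\bar M\Bigl(\frac{e+\xi}{|e+\xi|}-e\Bigr).
\]
The limit vanishes at $0$, where its derivative is $I+p\bar M(I-ee^T)$. This matrix is invertible, since a product of two positive semidefinite matrices has non-negative eigenvalues. By stability of the Brouwer degree, $\Gamma(\phi_{t,\xi})=0$ for some $t$ and $\xi$. Let $\phi$ be this function.

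With $s\coloneqq A_2v[\phi]$ we now have $\phi-\phi_{(0,s)}\in\cX_0$. Given $\alpha>0$, Lemma~\ref{lem:dense} provides an $r$ with $\norm{\phi_{(r,s)}-\phi}_{C^2(Q)}\le\alpha$. Set $f\coloneqq r-A_1v[\phi]$, so that $(r,s)=Av[\phi]+(f,0)$. By \eqref{eq:stab}, the dual potential of $(f,0)$ satisfies $\norm{\phi^*-\phi}_{C^2(Q)}\le\alpha+C\sqrt\alpha$, with $C$ independent of $f$. For small $\alpha$ it is regular and has a critical point. Both properties persist in a neighborhood of $f$.
\end{proof}

\end{document}
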